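\documentclass[english]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Y}{\mathsf{Y}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Noisy ABC for Observation Driven Time Series Models:\\
the Exact Range of Consistent Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study noisy approximate Bayesian computation (ABC) for observation driven time series. Jasra, Kantas and Ehrlich stated that the noisy ABC maximum \emph{a posteriori} (MAP) estimator is consistent at a fixed tolerance, given a compact state space, densities bounded above and below, and a contracting recursion. We show by example that their estimator can be inconsistent. Consistency is restored, under the same assumptions, if the recursion is driven by the simulated observations. We then prove strong consistency of this MAP estimator, and of the posterior, for a class of models which need not have densities, a compact state space or an invertible recursion. For $n$ observations, the tolerances $\epsilon_n$ that give a consistent MAP estimator throughout the class are exactly those with $e^{-o(n)}\le\epsilon_n\le n^{o(1)}$. The class contains models whose exact MAP estimator is inconsistent. For bounded tolerances, one further condition gives an error bound of order $\sqrt{\log(n+1/\epsilon_n)/n}$, which is attained for small tolerances. The results cover GARCH with stable innovations and non-invertible EGARCH.
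\end{abstract}

\section{Introduction}

In an observation driven model \cite{cox}, observations $Y_k\in\Y\subseteq\RR^{d_y}$ and states $X_k$ in a Polish space $\X$ evolve according to
\begin{equation}\label{eq:model}
Y_{k+1}\mid\mathcal F_k\sim H^\theta(X_k,\cdot),\qquad X_{k+1}=\Phi^\theta(X_k,Y_{k+1}),\qquad k\ge0,
\end{equation}
where $\mathcal F_k=\sigma(X_0,Y_{1:k})$. The unknown is $\gamma=(\theta,x_0)$, the parameter together with the initial state. When $H^\theta$ can only be simulated, ABC replaces the likelihood by the probability that simulated data fall within a tolerance $\epsilon$ of the observations. This creates a bias. Noisy ABC \cite{fp,dean} aims to remove it by first adding noise of size $\epsilon$ to the data.

The main statistical result of Jasra, Kantas and Ehrlich \cite[Proposition 2.2]{jke} is that the noisy ABC MAP estimator for \eqref{eq:model} is strongly consistent for fixed $\epsilon$. They assume that $\X$ is compact, that $H$ is free of $\theta$ and has a density bounded above and below, and that $\Phi^\theta(\cdot,y)$ is a contraction. The survey \cite{jasra} notes how strong these assumptions are. Both papers leave posterior consistency open.

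Contraction makes the model \emph{invertible}: the state can be recovered from past observations. Likelihood theory for \eqref{eq:model} rests on some form of this property \cite{sm,ddm,wint,bgkw}, which can fail for stationary volatility models \cite{sorokin}. Estimators based on spectra or on matched features can avoid it \cite{zaf,ws}. For hidden Markov models, noisy ABC is analysed in \cite{dean,ds} under two-sided bounds on the transition density. The general consistency theorem of \cite{dmov} needs Harris recurrence and a bounded density for an iterate of the hidden kernel, and \cite{mcgoff} treats noisily observed dynamical systems. These consistency theorems all concern a fixed noise level.

This article makes the following contributions.
\begin{enumerate}
\item The estimator of \cite{jke} can be inconsistent under the assumptions made there (Proposition \ref{prop:counter}). A corrected estimator is consistent under those assumptions (Proposition \ref{prop:old}).
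\item For the corrected estimator, compactness of $\X$, the density bounds and the contraction can be replaced by the requirement that a simulated path is at most polynomially sensitive to $\gamma$. We give a necessary and sufficient condition on the tolerances for consistency throughout this class (Theorem \ref{thm:main}). Under that condition the posterior is also consistent.
\item We give a finite sample error bound (Theorem \ref{thm:rate}), and a matching lower bound for small tolerances (Proposition \ref{prop:ma}).
\end{enumerate}
The proofs combine exponentially powerful tests with upper envelopes of the likelihood. This is a classical strategy \cite{schwartz,wongshen}, and tests play a similar role in \cite{dmov}. What makes it work here is that the ABC noise provides a small family of envelopes, however irregular the exact likelihood may be.

Section \ref{sec:abc} defines the approximation and states the main results. Section \ref{sec:comp} deals with computation, Section \ref{sec:ex} treats three examples and Section \ref{sec:conc} concludes. Proofs are in the appendices.

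\section{Approximate posteriors using ABC}\label{sec:abc}

\subsection{ABC approximations and noisy ABC}

We write $|\cdot|$ for the maximum norm, $B_\epsilon(y)$ for its open balls, and $\|y\|=\max_{k\le n}|y_k|$ for a path $y=y_{1:n}$. Where no confusion arises, $Y$ stands for $Y_{1:n}$. The perturbed data are
\[
\hat Y_k=Y_k+\epsilon Z_k,
\]
with $Z_k$ i.i.d., uniform on $B_1(0)$ and independent of the series. The joint law of the series and the noise is $\PP_\gamma$.

Let $h^\epsilon(x,y)=(2\epsilon)^{-d_y}H(x,B_\epsilon(y))$. The estimator of \cite{jke} maximizes
\begin{equation}\label{eq:old}
\theta\mapsto\frac1n\sum_{k=1}^n\log h^\epsilon(\hat x_{k-1},\hat Y_k),\qquad \hat x_k=\Phi^\theta(\hat x_{k-1},\hat Y_k).
\end{equation}
The true state, however, is driven by $Y_k$ and not by $\hat Y_k$. So \eqref{eq:old} is not the log-likelihood of the perturbed data, and it suffers from an errors-in-variables bias.

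\begin{prop}\label{prop:counter}
Let $\Y=[-1,1]$, $\X=[-\frac12,\frac12]$ and $\Theta=[0,\frac12]$. Let $H(x,\cdot)$ have Lebesgue density $\frac12(1+x\sgn y)$ on $\Y$, and let $\Phi^\theta(x,y)=\theta\sgn y$. This model satisfies assumptions (A1--5) of \cite{jke}. For every $\epsilon\in(0,1]$ and every true parameter $\theta^*$, the maximizer of \eqref{eq:old} converges almost surely to $(1-\epsilon/2)\theta^*$.
\end{prop}

We therefore let the simulated observations drive the recursion, and use
\begin{equation}\label{eq:lik}
p^\epsilon_\gamma(y)=(2\epsilon)^{-nd_y}\,\PP_\gamma\big(\|Y-y\|<\epsilon\big).
\end{equation}
This is the Lebesgue density of $\hat Y_{1:n}$ under $\PP_\gamma$. It is the construction of \cite{dean}, applied to the Markov chain $(X_k,Y_k)$.

Throughout, $\gamma$ ranges over $\Gamma=\Theta\times\X_0$, where $\X_0\subseteq\X$, and $\Gamma$ is identified with a compact subset of $\RR^d$. If $x_0$ is known, $\X_0$ is a single point. The data are generated by $\gamma^*=(\theta^*,x^*)\in\Gamma$, and a subscript $*$ stands for $\gamma^*$. The prior $\Xi$ has a bounded density $\xi$ with respect to some reference measure, and $\xi(\gamma^*)>0$. The noisy ABC posterior is
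\[
\Pi_n(d\gamma)\propto p_\gamma^\epsilon(\hat Y)\,\Xi(d\gamma).
\]
A MAP estimator $(\hat\theta_n,\hat x_{0,n})$ is any measurable function of $\hat Y$ at which $\xi(\gamma)p^\epsilon_\gamma(\hat Y)$ is at least half of its supremum.

\subsection{Consistency results for the MAP estimator}

For a function $f$ of $m$ consecutive observations, and for $L\ge1$, set
\[
S_nf(y)=\frac1{n-m+1}\sum_{k=0}^{n-m}f(y_{k+1:k+m}),\qquad
Q^L_{\theta,x}=\frac1L\sum_{k=0}^{L-1}\PP_{\theta,x}\big((Y_{k+i})_{i\ge1}\in\cdot\,\big).
\]
We make three assumptions.
\begin{itemize}
\item[\textbf{(A1)}] There is a stationary ergodic law $Q^*$ on $(\RR^{d_y})^{\mathbb N}$ such that $S_nf(Y)\to Q^*f$, $\PP_*$-a.s., for every $m$ and every $f\in C_c^\infty(\RR^{md_y})$.
\item[\textbf{(A2)}] If $\theta_j\to\theta$ in $\Theta$, $x_j\in\X$, $L_j\to\infty$ and $Q^{L_j}_{\theta_j,x_j}\to Q^*$ weakly, then $\theta=\theta^*$.
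\item[\textbf{(A3)}] We have $\sup_k\EE_*|Y_k|^s<\infty$ for some $s>0$. There is $a\ge1$ such that, for all large $n$, one can write
\[
\PP_\gamma(Y_{1:n}\in A)=\int\II_A(U_\gamma)\,w_\gamma\,d\nu,\qquad\gamma\in\Gamma,
\]
for a $\sigma$-finite measure $\nu$ and measurable maps $U_\gamma$ and $w_\gamma\ge0$ with the following property. For each $R\ge n$ there is a measurable set $G$ with $\sup_\gamma\int_{G^c}w_\gamma\,d\nu\le e^{-R}$, on which
\[
\|U_\gamma\|\le R,\ \ |\gamma-\gamma'|\le R^{-a}
\quad\Longrightarrow\quad
\|U_\gamma-U_{\gamma'}\|\le R^a|\gamma-\gamma'|,\ \ w_\gamma\le2w_{\gamma'}.
\]
\end{itemize}

Assumption (A1) concerns the true parameter only. Assumption (A2) is an identifiability condition: no other parameter imitates the long-run behaviour of the data. Other parameters may be non-ergodic or explosive.

There are two natural ways to check (A3). One can take $\nu$ to be the law of the innovations, $U_\gamma$ the simulated path and $w_\gamma=1$. This involves neither densities nor invertibility. Alternatively one can take $U_\gamma$ to be the identity and $w_\gamma$ the exact likelihood. The representation is used only in the proofs.

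Our main result is as follows.

\begin{thm}\label{thm:main}
Let $\epsilon=\epsilon_n>0$ be a deterministic sequence, and consider the condition
\begin{equation}\label{eq:T}
\log^+(1/\epsilon_n)=o(n)\qquad\text{and}\qquad\log^+\epsilon_n=o(\log n).
\end{equation}
\begin{enumerate}
\item[(i)] Assume (A1--3) and \eqref{eq:T}. Then $\hat\theta_n\to\theta^*$, $\PP_*$-a.s. If also $\Xi(|\gamma-\gamma^*|\le\delta)\ge\delta^{d'}$ for some $d'$ and all small $\delta$, then $\Pi_n(|\theta-\theta^*|\ge r)\to0$, $\PP_*$-a.s., for every $r>0$.
\item[(ii)] If \eqref{eq:T} fails, there are a model and a $\gamma^*$ satisfying (A1--3) such that, under the uniform prior, $\hat\theta_n$ does not converge to $\theta^*$ in probability.
\end{enumerate}
\end{thm}

In particular, every fixed $\epsilon>0$ gives consistency. The next lemma reduces (A2) to the usual identifiability of stationary laws.

\begin{lem}\label{lem:feller}
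Suppose that the law of $(X_1,Y_1)$ under $\PP_{\theta,x}$ is weakly continuous in $(\theta,x)$. Take sequences as in (A2), and suppose that the measures $\lambda_j=L_j^{-1}\sum_{k<L_j}\PP_{\theta_j,x_j}(X_k\in\cdot)$ are tight. Then $Q^*$ is the law of the observations of a stationary solution of \eqref{eq:model} with parameter $\theta$.
\end{lem}

The assumptions of \cite{jke} give no modulus of continuity in $\theta$, so they need not imply (A3). We treat them separately. They are as follows.
\begin{itemize}
\item[\textbf{(B)}] The space $(\X,\mathsf d)$ is compact. The kernel $H$ is free of $\theta$ and has a density $h$ with respect to a measure $\mu$ on $\Y$, where $0<\underline h\le h\le\overline h<\infty$ and $\sup_y|h(x,y)-h(x',y)|\le C\mathsf d(x,x')$. The map $\theta\mapsto\Phi^\theta(x,y)$ is continuous, and $\Phi^\theta(\cdot,y)$ is $\varrho(y)$-Lipschitz for a measurable $\varrho:\Y\to(0,1)$. At $\theta^*$ there is a stationary solution with ergodic observations. The map $x\mapsto H(x,\cdot)$ is injective, and $\Phi^\theta(Y_{-\infty:0})=\Phi^{\theta^*}(Y_{-\infty:0})$ a.s.\ only if $\theta=\theta^*$.
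\end{itemize}
Here $\Phi^\theta(Y_{-\infty:0})$ is the state obtained by running the recursion from the infinite past.

\begin{prop}\label{prop:old}
Assume (B), let $\X_0=\{x\}$ for any $x\in\X$, and let $(\epsilon_n)$ be any bounded positive sequence. Let the data follow \eqref{eq:model} with parameter $\theta^*$ and any initial law. Then $\hat\theta_n\to\theta^*$ a.s. If the prior charges every neighbourhood of $\theta^*$, then also $\Pi_n(|\theta-\theta^*|\ge r)\to0$ a.s.\ for every $r>0$.
\end{prop}

\begin{rem}
Assumptions (A1--2) alone do not suffice. Let $\X=\X_0=[0,1]$, $X_{k+1}=2X_k\bmod1$, $\Theta=[0,\frac13]$ and $\theta^*=0$, with the uniform prior. Let $Y_{k+1}$ consist of two independent bits, which equal $1$ and $\II\{X_k\ge\frac12\}$ respectively, each with probability $\frac12+\theta$. For $\epsilon<\frac12$, \eqref{eq:lik} is proportional to the exact likelihood. Some $x_0$ predicts all the second bits, so the normalized profile log-likelihood converges uniformly to a constant plus $\frac12\log(1-4\theta^2)+\log(1+2\theta)$. Hence $\hat\theta_n\to\frac14$.
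\end{rem}

\subsection{Rate of convergence}

For a rate we need a quantitative form of identifiability. It involves only the unperturbed model, and the function $f$ below is not used by the estimator.
\begin{itemize}
\item[\textbf{(A4)}] There are a neighbourhood $V$ of $\theta^*$ in $\Theta$, a vector valued $f\in C_c^\infty(\RR^{md_y})$, a map $\Psi$ on $V$ and constants $c_0,C_0>0$ such that, for all $\gamma\in V\times\X_0$, $n\ge2m$ and $r>0$,
\[
|\Psi(\theta)-\Psi(\theta^*)|\ge c_0|\theta-\theta^*|,\qquad
\PP_\gamma\big(|S_nf(Y)-\Psi(\theta)|>r\big)\le C_0e^{-c_0nr^2}.
\]
\end{itemize}

\begin{thm}\label{thm:rate}
Assume (A3--4). There is $K<\infty$ such that, for all $n\ge K$ and $0<\epsilon\le n$,
\[
\PP_*\bigg(\hat\theta_n\in V,\ \ |\hat\theta_n-\theta^*|>K(1+\epsilon)^{md_y}\sqrt{\frac{\log(n+1/\epsilon)}n}\bigg)\le\frac K{n^2}.
\]
The constant depends on $\gamma^*$ only through $f$, the constants in (A3--4) and $\xi(\gamma^*)/\sup\xi$.
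\end{thm}

Under (A1--4) and for fixed $\epsilon$, the two theorems give $|\hat\theta_n-\theta^*|=O(\sqrt{\log n/n})$ almost surely.

\section{Computational Methodology}\label{sec:comp}

The likelihood \eqref{eq:lik} can be estimated by the alive particle filter \cite{alive}. Fix $\gamma$, $y_{1:n}$ and $N\ge3$, and start with $N-1$ copies of $x_0$. For $k=1,\dots,n$:
\begin{enumerate}
\item Pick one of the current states $x$ uniformly and draw $u\sim H^\theta(x,\cdot)$. Repeat until $N$ draws lie in $B_\epsilon(y_k)$, and let $M_k$ be the number of draws made.
\item Replace the current states by the values $\Phi^\theta(x,u)$ from the first $N-1$ successful draws.
\end{enumerate}
The estimate is
\[
\hat p=\prod_{k=1}^n\frac{N-1}{(2\epsilon)^{d_y}(M_k-1)}.
\]
This is the formula used in the random-trials Metropolis--Hastings kernel of \cite{jke}, so the acceptance ratio of that kernel is unchanged. The following bound is of the same type as those in \cite{alive,jke}. We include it to show what the correction costs.

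\begin{prop}\label{prop:cost}
Suppose that $H^\theta(x,B_\epsilon(y_k))\ge\underline\alpha>0$ for all $x$ and $k$. Then $\EE\hat p=p^\epsilon_\gamma(y)$ and $\EE\sum_kM_k\le nN/\underline\alpha$. If (B) holds with $\sup\varrho<1$, there is $\kappa<\infty$, depending only on the model, such that
\[
\EE\Big[\big(\hat p/p^\epsilon_\gamma(y)-1\big)^2\Big]\le\Big(1+\frac\kappa{N-2}\Big)^n-1.
\]
\end{prop}

Under uniform contraction, then, $N$ of order $n$ keeps the relative variance bounded, and the $O(n^2)$ cost per iteration of \cite{jke} is retained.

\section{Examples}\label{sec:ex}

In each example $\eta,\eta_1,\eta_2,\dots$ are i.i.d.\ real random variables.

\subsection{Gaussian moving average}

Let $\eta\sim\mathcal N(0,1)$ and
\[
Y_{k+1}=X_k+\eta_{k+1},\qquad X_{k+1}=\theta(Y_{k+1}-X_k),
\]
with the uniform prior on $\Gamma=[\frac12,2]\times[-1,1]$. The innovation variance is known, so $\theta$ is identifiable. The recursion is not invertible for $\theta>1$. By $\epsilon=0$ we mean that the exact likelihood is used.

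\begin{prop}\label{prop:ma}
Assumptions (A1--4) hold for every $\gamma^*$, with $V=\Theta$ and with $f$ and the constants independent of $\gamma^*$. Moreover, there is $K$ with the following property. If $n\ge K$, $K\log n\le L\le n$ and $0\le\epsilon\le e^{-L}$, then for $\theta^*=1-\frac1{100}\sqrt{L/n}$ and $x^*=0$,
\[
\PP_*(\hat\theta_n>1)\ge3/4.
\]
\end{prop}

Taking $L=\log(1/\epsilon)$ shows that, for $e^{-n}\le\epsilon\le n^{-K}$, the worst-case error over $\gamma^*$ has exactly the order $\sqrt{\log(1/\epsilon)/n}$ of Theorem \ref{thm:rate}. Taking $L=n$ and $\epsilon=0$ shows that the exact joint MAP estimator is inconsistent, whereas noisy ABC is consistent under \eqref{eq:T}. The reason is that an unstable recursion can overfit through a finely tuned $x_0$, and the tolerance limits what fine tuning can gain.

\subsection{GARCH with heavy tails}

Let
\[
Y_{k+1}=X_k^{1/2}\eta_{k+1},\qquad X_{k+1}=\beta_0+\beta_1X_k+\beta_2Y_{k+1}^2,
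\]
with $\Gamma$ compact in $(0,\infty)^4$ and $\X=[\underline x,\infty)$ for a sufficiently small $\underline x>0$. Suppose that $\eta\ne0$ a.s., that $|\eta|$ is not constant, and that $|\eta|$ has a finite moment of some positive order. This allows any non-degenerate stable law. Stable GARCH is the motivating example of \cite{jke}, although it does not satisfy (B). We use the usual convention that $X_k$ is the squared scale.

\begin{prop}\label{prop:garch}
If $\EE\log(\beta_1^*+\beta_2^*\eta^2)<0$, then (A1--3) hold.
\end{prop}

\subsection{EGARCH}

Let
\[
Y_{k+1}=e^{X_k/2}\eta_{k+1},\qquad X_{k+1}=\beta_0+\beta_1X_k+(\beta_2Y_{k+1}+\beta_3|Y_{k+1}|)e^{-X_k/2},
\]
with $\X=\RR$ and $\Theta$ any compact subset of $\{|\beta_1|<1\}$. Suppose that $\eta$ is symmetric, that $|\eta|$ is not constant, that $\EE(\log\eta^2)^2<\infty$, and that $\EE e^{c|\eta|}<\infty$ for some $c>0$.

\begin{prop}\label{prop:egarch}
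If $\beta_2^*\neq0$, then (A1--4) hold.
\end{prop}

No invertibility condition is imposed, even at $\theta^*$, and $\eta$ need not have a density.

\section{Conclusions}\label{sec:conc}

Once the recursion is driven by the simulated observations, noisy ABC is consistent for a large class of observation driven models, and \eqref{eq:T} describes exactly which tolerances work throughout the class. Two questions are not settled here.
\begin{itemize}
\item At a fixed tolerance our rate contains a factor $\sqrt{\log n}$. We have not removed it, nor obtained a limit law.
\item The variance bound in Proposition \ref{prop:cost} needs uniform contraction. We have no such bound for non-invertible models. The simulation cost also grows as $\epsilon$ decreases, so the lower end of \eqref{eq:T} is a statistical limit and not a practical recommendation.
\end{itemize}

\appendix

\section{Proofs for Section \ref{sec:abc}}

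The constants $c,C>0$ may change from line to line. They do not depend on $n$ or $\epsilon$.

\begin{proof}[Proof of Proposition \ref{prop:counter}]
The density lies in $[\frac14,\frac34]$ and is affine and injective in $x$. The map $\Phi^\theta$ does not depend on $x$, and it determines $\theta$. The observations form a uniformly ergodic Markov chain whose invariant law is uniform. Hence the assumptions hold.

For $|y|<1+\epsilon$, the ratio $h^\epsilon(x,y)/h^\epsilon(0,y)$ is affine in $x$ and lies in $[\frac12,\frac32]$. So \eqref{eq:old}, centred by $n^{-1}\sum_k\log h^\epsilon(0,\hat Y_k)$, is Lipschitz in $\theta$ uniformly in $n$. By the ergodic theorem it converges a.s., uniformly in $\theta$, to
\[
\ell(\theta)=\EE\log\frac{h^\epsilon(\theta\sigma,\hat Y_2)}{h^\epsilon(0,\hat Y_2)},\qquad\sigma=\sgn\hat Y_1,
\]
where the expectation is under the stationary law. The noise changes the sign of $Y_1$ with probability $\EE|\epsilon Z_1|/2=\epsilon/4$. By symmetry, $\EE[\sgn Y_1\mid\sigma]=(1-\epsilon/2)\sigma$. As $h^\epsilon$ is affine in $x$, the conditional density of $\hat Y_2$ given $\sigma$ is $h^\epsilon((1-\epsilon/2)\theta^*\sigma,\cdot)$. The map $x\mapsto h^\epsilon(x,\cdot)$ is injective, since this density has mean $x/2$. By Jensen's inequality, the unique maximizer of $\ell$ is $(1-\epsilon/2)\theta^*$.
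\end{proof}

The theorems rest on three lemmas. For $0<\epsilon\le n$ we write $\epsilon_\pm=\epsilon(1\pm n^{-3})$. The first lemma removes the noise from empirical averages. It uses the standard inversion formula for uniform deconvolution; see e.g.\ \cite{gj}.

\begin{lem}\label{lem:deconv}
Let $f\in C_c^\infty(\RR^q)$, where $q=md_y$. For each $\epsilon>0$ there is a continuous $g_\epsilon:\RR^q\to\RR$ with the following property. Let $n\ge2m$, $\epsilon\le n$ and $v=n(1+\epsilon)^{-2q}$. Then for every deterministic path $u$, every $r>0$ and $\epsilon'\in\{\epsilon,\epsilon_+\}$,
\[
\PP\big(|S_ng_\epsilon(u+\epsilon'Z)-S_nf(u)|>r\big)\le Ce^{-cvr^2}.
\]
\end{lem}

\begin{proof}
With $\mathbf 1=(1,\dots,1)$, define
\[
g_\epsilon(z)=(2\epsilon)^q\sum_{j\in\mathbb N_0^q}(\partial_1\cdots\partial_qf)\big(z-\epsilon(2j+\mathbf 1)\big).
\]
If $f$ is supported in $[-M,M]^q$, at most $(1+M/\epsilon)^q$ terms are non-zero at any $z$. So $g_\epsilon$ and its gradient are bounded by $C(1+\epsilon)^q$. The cubes of side $2\epsilon$ centred at the points $z-\epsilon(2j+\mathbf 1)$ tile the orthant $\{z'\le z\}$. Therefore
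\[
\EE g_\epsilon(z+\epsilon Z_{1:m})=\int_{z'\le z}\partial_1\cdots\partial_qf(z')\,dz'=f(z).
\]
Changing one $Z_k$ alters $S_ng_\epsilon$ by at most $C(1+\epsilon)^q/n$, so the bounded differences inequality gives the claim for $\epsilon'=\epsilon$. Replacing $\epsilon Z$ by $\epsilon_+Z$ alters $S_ng_\epsilon$ by at most $C(1+\epsilon)^qn^{-2}\le Cv^{-1/2}$, which only changes the constants.
\end{proof}

The second lemma turns (A2) into an exponentially powerful test. Closure conditions of this kind appear in the theory of testing for ergodic processes \cite{ryabko}.

\begin{lem}\label{lem:test}
Assume (A1--2). Let $r>0$ be such that $\Theta_r=\{\theta\in\Theta:|\theta-\theta^*|\ge r\}$ is non-empty. There are $m\ge1$, $f\in C_c^\infty(\RR^{md_y})$ and $\delta>0$ such that
\[
\sup_{\theta\in\Theta_r,\,x\in\X}\PP_{\theta,x}\big(S_nf(Y)\ge Q^*f-2\delta\big)\le Ce^{-cn}.
\]
\end{lem}

\begin{proof}
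View all laws as measures on the compact space $([-\infty,\infty]^{d_y})^{\mathbb N}$. Let $\mathcal C$ be the set of weak limits of sequences $Q^{L_j}_{\theta_j,x_j}$ with $\theta_j\in\Theta_r$, $x_j\in\X$ and $L_j\to\infty$. This set is compact and its elements are shift invariant. By (A2) and the compactness of $\Theta_r$, it does not contain $Q^*$.

Milman's theorem \cite[Section 1]{phelps} states that the extreme points of the closed convex hull of $\mathcal C$, which is compact, belong to $\mathcal C$. Being ergodic, $Q^*$ is extreme among all shift invariant laws. It therefore lies outside this hull. By the Hahn--Banach theorem there is a continuous $f_0$ with $\max_{Q\in\mathcal C}Qf_0<Q^*f_0$.

By uniform approximation and the addition of a constant, we may assume that $f_0$ is positive and depends on the first $m$ observations only. Since $Q^*$ is carried by sequences with finite entries, there is $f\in C_c^\infty(\RR^{md_y})$ with $0\le f\le f_0$ and $Q^*f$ arbitrarily close to $Q^*f_0$. We can thus arrange that $\max_{\mathcal C}Qf<Q^*f-4\delta$ for some $\delta>0$. By the definition of $\mathcal C$, there is $L\ge m$ with
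\[
Q^L_{\theta,x}f\le Q^*f-4\delta\qquad\text{for all }\theta\in\Theta_r,\ x\in\X.
\]

Let $T_i=L^{-1}\sum_{k=iL}^{iL+L-1}f(Y_{k+1:k+m})$. It is bounded and $\mathcal F_{(i+2)L}$-measurable. By the Markov property, $\EE_{\theta,x}[T_i\mid\mathcal F_{iL}]\le Q^*f-4\delta$. Apply Azuma's inequality to the even and the odd $i$ separately. The average of the first $\lfloor n/L\rfloor$ of the $T_i$ then exceeds $Q^*f-3\delta$ with probability at most $Ce^{-cn}$. This average differs from $S_nf(Y)$ by $O(1/n)$.
\end{proof}

The third lemma provides the envelopes. Under (A3), put
\[
R=(n+1/\epsilon)^{\max(2,\,3/s)},\qquad D=\{y:\|y\|\le R-\epsilon\}.
\]
Then $R\ge n^2$ and $R\ge1/\epsilon$, so $R^{-3}\le\epsilon n^{-3}$. For $n\ge4$ and $\epsilon\le n$, Markov's inequality gives
\begin{equation}\label{eq:D}
\PP_*(\hat Y\notin D)\le\PP_*(\|Y\|>R/2)\le CnR^{-s}\le Cn^{-2}.
\end{equation}

\begin{lem}\label{lem:env}
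Assume (A3). The following hold for all large $n$ and all $\epsilon\in(0,n]$.
\begin{enumerate}
\item[(a)] For every $\Gamma'\subseteq\Gamma$ there is a measurable $\overline p$, with $\overline p\ge\sup_{\gamma\in\Gamma'}p^\epsilon_\gamma$ on $D$, such that for all measurable $A\subseteq D$,
\[
\int_A\overline p\le CR^{(a+3)d}\sup_{\gamma\in\Gamma'}\PP_\gamma(Y+\epsilon_+Z\in A)+e^{-R/2}.
\]
\item[(b)] With $\PP_*$-probability at least $1-Cn^{-2}$, we have $p^\epsilon_\gamma(\hat Y)\ge p^\epsilon_*(\hat Y)/4$ for all $\gamma$ with $|\gamma-\gamma^*|\le R^{-a-3}$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Take an $R^{-a-3}$-net $\gamma_1,\dots,\gamma_J\in\Gamma'$ of $\Gamma'$, with $J\le CR^{(a+3)d}$. Let $y\in D$ and $|\gamma-\gamma_j|\le R^{-a-3}$. On $G\cap\{\|U_\gamma-y\|<\epsilon\}$ we have $\|U_\gamma\|\le R$. There (A3) gives $\|U_{\gamma_j}-y\|<\epsilon_+$ and $w_\gamma\le2w_{\gamma_j}$. Since $(\epsilon_+/\epsilon)^{nd_y}\le e^{d_y}$,
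\[
p^\epsilon_\gamma(y)\le\overline p(y):=2e^{d_y}\sum_{j=1}^Jp^{\epsilon_+}_{\gamma_j}(y)+(2\epsilon)^{-nd_y}e^{-R}.
\]
The function $p^{\epsilon_+}_{\gamma_j}$ is the density of $Y+\epsilon_+Z$ under $\PP_{\gamma_j}$. The integral of the last term over $D$ is at most
\[
(R/\epsilon)^{nd_y}e^{-R}\le\exp\big(2d_y\sqrt R\log R-R\big)\le e^{-R/2}
\]
for large $n$.

(b) Let $\underline p(y)=(2\epsilon)^{-nd_y}\int_G\II\{\|U_*-y\|<\epsilon_-\}\,w_*\,d\nu$. By the same argument, $\underline p\le2p^\epsilon_\gamma$ on $D$ for all the $\gamma$ in question. Also $\underline p\le p^\epsilon_*$, and
\[
\int\underline p\ge(1-n^{-3})^{nd_y}(1-e^{-R})\ge1-Cn^{-2}.
\]
Hence $\PP_*\big(\underline p(\hat Y)<p^\epsilon_*(\hat Y)/2\big)\le2\int(p^\epsilon_*-\underline p)\le Cn^{-2}$. Combine this with \eqref{eq:D}.
\end{proof}

Because $p_*^\epsilon$ is the density of $\hat Y$, any measurable $\overline p\ge0$ and any $\lambda>0$ satisfy
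\begin{equation}\label{eq:markov}
\PP_*\big(\hat Y\in A,\ \overline p(\hat Y)\ge\lambda p^\epsilon_*(\hat Y)\big)\le\lambda^{-1}\int_A\overline p.
\end{equation}
This is the step that is not available for \eqref{eq:old}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Fix $r>0$ with $\Theta_r$ non-empty. Take $f$ and $\delta$ from Lemma \ref{lem:test}, and $g_{\epsilon_n}$ and $v_n=n(1+\epsilon_n)^{-2q}$ from Lemma \ref{lem:deconv}. By \eqref{eq:T}, eventually $\epsilon_n\le n$ and $v_n\ge\sqrt n$. Moreover $\log R=o(v_n)$. Indeed, if $\epsilon_n\le1$ then $v_n\ge4^{-q}n$ and $\log R=o(n)$, while if $\epsilon_n>1$ then $\log R=O(\log n)$. Let
\[
A_n=\{y\in D:S_ng_{\epsilon_n}(y)\ge Q^*f-\delta\}.
\]
By (A1), \eqref{eq:D}, Lemma \ref{lem:deconv} applied conditionally on $Y$, and the Borel--Cantelli lemma, $\hat Y\in A_n$ eventually, $\PP_*$-a.s. By Lemmas \ref{lem:deconv} and \ref{lem:test},
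\begin{equation}\label{eq:power}
\sup_{\gamma\in\Theta_r\times\X_0}\PP_\gamma\big(S_ng_{\epsilon_n}(Y+\epsilon'Z)\ge Q^*f-\delta\big)\le Ce^{-cv_n},\qquad\epsilon'\in\{\epsilon,\epsilon_+\}.
\end{equation}
Apply Lemma \ref{lem:env}(a) with $\Gamma'=\Theta_r\times\X_0$. For some $c'>0$ and all large $n$ it gives $\int_{A_n}\overline p\le e^{-2c'v_n}$. Now use \eqref{eq:markov} with $\lambda=e^{-c'v_n}$, and the Borel--Cantelli lemma. Almost surely, for all large $n$,
\begin{equation}\label{eq:key}
\sup_{\gamma\in\Theta_r\times\X_0}p^{\epsilon_n}_\gamma(\hat Y)\le e^{-c'v_n}p^{\epsilon_n}_*(\hat Y),\qquad p^{\epsilon_n}_*(\hat Y)>0.
\end{equation}
The likelihood at the MAP estimator is at least $\lambda_0p_*^{\epsilon_n}(\hat Y)$, where $\lambda_0=\xi(\gamma^*)/(2\sup\xi)$. So $\hat\theta_n\notin\Theta_r$ eventually.

Under the prior mass condition, Lemma \ref{lem:env}(b) shows that a.s., eventually,
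\[
\int p^{\epsilon_n}_\gamma(\hat Y)\,\Xi(d\gamma)\ge\tfrac14R^{-(a+3)d'}p^{\epsilon_n}_*(\hat Y).
\]
Together with \eqref{eq:key} and $\log R=o(v_n)$, this gives $\Pi_n(\Theta_r\times\X_0)\to0$.

(ii) Suppose that the first part of \eqref{eq:T} fails. Then $\epsilon_n\le e^{-\tau n}$ along a subsequence, for some $\tau\in(0,1]$. Apply Proposition \ref{prop:ma} with $L=\tau n$. The value $\theta^*=1-\sqrt\tau/100$ does not depend on $n$, and $\PP_*(\hat\theta_n>1)\ge3/4$ for infinitely many $n$.

Suppose that the second part fails. Then $\epsilon_n\ge n^\tau$ along a subsequence, for some $\tau>0$. Take $d_y>1/\tau$, $\Theta=[0,\frac12]$ and $\X$ a single point. Let the $Y_k$ be i.i.d.\ on $\{0,1\}^{d_y}$ with mass function $2^{-d_y}\big(1+\theta\prod_i(-1)^{y_i}\big)$. Assumptions (A1--2) are clear. The log-likelihood is $2n$-Lipschitz in $\theta$, so (A3) holds with $U_\gamma$ the identity and $a=2$.

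Let $\phi$ be the uniform density on $(-\epsilon,\epsilon)$. The density of $\hat Y_1$ depends on $\theta$ only through the additive term $\theta\prod_i\frac12\{\phi(y_i)-\phi(y_i-1)\}$, whose $L^1$ norm is at most $(2\epsilon)^{-d_y}$. So the laws of $\hat Y_{1:n}$ under $\theta=0$ and $\theta=\frac12$ are within $n(2\epsilon_n)^{-d_y}$ in total variation. This tends to zero along the subsequence. No function of $\hat Y$ is therefore consistent at both values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Apply Lemma \ref{lem:deconv} to each component of the $f$ in (A4). Let $r$ be the threshold in the statement, so that $vr^2=K^2\log(n+1/\epsilon)$. Put
\[
A=\{y\in D:|S_ng_\epsilon(y)-\Psi(\theta^*)|\le c_0r/2\},\qquad
\Gamma'=\{\gamma\in V\times\X_0:|\theta-\theta^*|>r\}.
\]
Since $v\le n$, (A4), Lemma \ref{lem:deconv} and \eqref{eq:D} give $\PP_*(\hat Y\notin A)\le Cn^{-2}+Ce^{-cvr^2}$. For $\gamma\in\Gamma'$ and $y\in A$ we have $|S_ng_\epsilon(y)-\Psi(\theta)|>c_0r/2$. In the same way, therefore, $\PP_\gamma(Y+\epsilon_+Z\in A)\le Ce^{-cvr^2}$. By Lemma \ref{lem:env}(a) and \eqref{eq:markov} with $\lambda=\lambda_0$, the MAP estimator lies in $\Gamma'$ with probability at most
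\[
Cn^{-2}+C\lambda_0^{-1}\big(R^{(a+3)d}(n+1/\epsilon)^{-cK^2}+e^{-R/2}\big).
\]
As $R$ is a fixed power of $n+1/\epsilon$, this is at most $Kn^{-2}$ once $K$ is large.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:feller}]
This is the Krylov--Bogolyubov argument. By induction, all finite dimensional laws under $\PP_{\theta,x}$ are weakly continuous in $(\theta,x)$. Along a subsequence, $\delta_{\theta_j}\otimes\lambda_j\to\delta_\theta\otimes\lambda$ weakly for some probability $\lambda$. One step of the chain with parameter $\theta_j$ changes $\lambda_j$ by $O(1/L_j)$ in total variation, so $\lambda$ is invariant under $\theta$. Finally,
\[
Q^{L_j}_{\theta_j,x_j}=\int\lambda_j(dx)\,\PP_{\theta_j,x}(Y_{1:\infty}\in\cdot)\ \longrightarrow\ \int\lambda(dx)\,\PP_{\theta,x}(Y_{1:\infty}\in\cdot).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:old}]
Under (B), the measure $\mu$ is finite, and $\log h(\cdot,y)$ is $C_1$-Lipschitz for a constant $C_1$ free of $y$. Let $\Delta$ be the diameter of $\X$.

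\emph{Step 1: (A1--2) hold.} For every $x'$,
\[
\int\varrho\,h(x',\cdot)\,d\mu\le1-\underline h\int(1-\varrho)\,d\mu<1.
\]
So $\sum_{k\ge0}\varrho(Y_1)\cdots\varrho(Y_k)$ is a.s.\ finite under every parameter and initial state. For all $n$, the log-likelihood ratio between $(\theta^*,x)$ and $(\theta^*,x')$ is bounded in absolute value by $C_1\Delta$ times this sum. Hence, at $\theta^*$, all initial laws give equivalent laws for $Y_{1:\infty}$. This proves (A1), with $Q^*$ the stationary law, and allows us to assume that $\gamma^*=(\theta^*,x)$.

For each $y$, $\Phi^\theta(x',y)$ is jointly continuous in $(\theta,x')$. By dominated convergence and the compactness of $\X$, Lemma \ref{lem:feller} applies. Extend the stationary solution that it provides to negative times. Contraction gives $X_0=\Phi^\theta(Y_{-\infty:0})$, so $H(\Phi^\theta(Y_{-\infty:0}),\cdot)$ is the conditional law of $Y_1$ given $Y_{-\infty:0}$ under $Q^*$. The same holds for $\theta^*$. The last two conditions in (B) then give $\theta=\theta^*$, which proves (A2).

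\emph{Step 2: a local bound on likelihood ratios.} Fix $\theta_0\in\Theta$ and $\tau>0$. For a neighbourhood $O$ of $\theta_0$ and $t\in(0,1)$, set
\[
\omega(y)=\sup_{\theta\in O,\,x'\in\X}\mathsf d\big(\Phi^\theta(x',y),\Phi^{\theta_0}(x',y)\big),\qquad
\psi=\Delta\,\II\{\varrho>1-t\}+\omega/t.
\]
Run the recursions for $\theta\in O$ and for $\theta_0$ from $x$ along the same path $u$. The distance $d_k$ between the two states satisfies $d_0=0$ and
\[
d_k\le\varrho(u_k)d_{k-1}+\omega(u_k)\le(1-t)d_{k-1}+t\psi(u_k).
\]
Thus $\sum_{k\le n}d_k\le\sum_{k\le n}\psi(u_k)$. The ratio of the two exact likelihoods therefore lies in $[1/W,W]$, where $W=\exp\{C_1\sum_{k\le n}\psi(u_k)\}$. Under every parameter,
\[
\EE W^2\le\Big(1+\overline h\int(e^{2C_1\psi}-1)\,d\mu\Big)^n.
\]
By joint continuity and compactness, $\omega\to0$ pointwise as $O$ shrinks. Choosing first $t$ and then $O$ small, dominated convergence gives $\EE W^2\le e^{\tau n}$.

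\emph{Step 3: conclusion.} The tolerances are bounded, so $v_n$ is of order $n$ and the bound in \eqref{eq:power} is $Ce^{-cn}$. Define $A_n$ as before, but without the restriction to $D$. Cover $\Theta_r$ by finitely many neighbourhoods from Step 2, with centres $\theta_j\in\Theta_r$, functions $W_j$ and $\tau=c/2$. Then
\[
\overline p(y)=(2\epsilon)^{-nd_y}\sum_j\EE_{\theta_j,x}\big[W_j\,\II\{\|Y-y\|<\epsilon\}\big]
\]
dominates $p^\epsilon_{\theta,x}$ for all $\theta\in\Theta_r$. By the Cauchy--Schwarz inequality,
\[
\int_{A_n}\overline p=\sum_j\EE_{\theta_j,x}\big[W_j\,\II_{A_n}(\hat Y)\big]\le Ce^{-cn/4}.
\]
As before, this gives \eqref{eq:key} and the consistency of $\hat\theta_n$.

For the posterior, apply Step 2 at $\theta_0=\theta^*$. For $\theta\in O$, the Cauchy--Schwarz inequality gives
\[
p^\epsilon_*(y)^2\le p^\epsilon_{\theta,x}(y)\,(2\epsilon)^{-nd_y}\,\EE_*\big[W\,\II\{\|Y-y\|<\epsilon\}\big].
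\]
Hence $\EE_*[p^\epsilon_*(\hat Y)/p^\epsilon_{\theta,x}(\hat Y)]\le\EE_*W\le e^{\tau n}$. By Jensen's inequality, the mean of $p^\epsilon_*(\hat Y)/\int p^\epsilon_\gamma(\hat Y)\,\Xi(d\gamma)$ is at most $e^{\tau n}/\Xi(O\times\X_0)$. So this ratio is eventually below $e^{2\tau n}$, a.s. Since $\tau$ is arbitrary, \eqref{eq:key} completes the proof.
\end{proof}

\section{Proof for Section \ref{sec:comp}}

\begin{proof}[Proof of Proposition \ref{prop:cost}]
Let $\pi_k$ be the empirical law of the states after step $k$. Put
\[
\alpha_k=\int\pi_{k-1}(dx)H^\theta(x,B_\epsilon(y_k)),\qquad
V_k(x)=\PP_{\theta,x}\big(|Y_i-y_{k+i}|<\epsilon,\ 1\le i\le n-k\big).
\]
Condition on the first $k-1$ steps. Then $M_k$ is negative binomial with mean $N/\alpha_k\le N/\underline\alpha$. The new states are i.i.d.\ and independent of $M_k$, and under their law $V_k$ has mean $\pi_{k-1}(V_{k-1})/\alpha_k$. Since $V_n=1$,
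\[
\frac{\hat p}{p^\epsilon_\gamma(y)}=\prod_{k=1}^n\frac{N-1}{\alpha_k(M_k-1)}\cdot\frac{\alpha_k\,\pi_k(V_k)}{\pi_{k-1}(V_{k-1})}.
\]
We use the negative binomial identities
\[
\EE\frac1{M_k-1}=\frac{\alpha_k}{N-1},\qquad
\EE\frac1{(M_k-1)(M_k-2)}=\frac{\alpha_k^2}{(N-1)(N-2)}.
\]
The two factors at step $k$ are conditionally independent with mean one, which gives unbiasedness. The first has second moment at most $(N-1)/(N-2)$.

Under (B) with $\sup\varrho<1$, the likelihood ratio bound in Step 1 above gives $\sup V_k\le\kappa\inf V_k$, where $\kappa=\exp\{C_1\Delta/(1-\sup\varrho)\}$. So the second factor has second moment at most $1+(\kappa-1)/(N-1)$. The product of the two bounds is $1+\kappa/(N-2)$.
\end{proof}

\section{Proofs for Section \ref{sec:ex}}

In all three examples we check (A3) with $\nu$ the law of $\eta_{1:n}$, $U_\gamma$ the simulated path and $w_\gamma=1$.

\begin{proof}[Proof of Proposition \ref{prop:ma}]
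We have $Y_1=x_0+\eta_1$ and $Y_k=\eta_k+\theta\eta_{k-1}$ for $k\ge2$. So (A1) holds, and (A2) holds because the variance $1+\theta^2$ determines $\theta$. For (A3), take $G=\{\|\eta_{1:n}\|\le R\}$. For (A4), take $m=1$ and a non-zero even $f\in C_c^\infty$ that is non-increasing on $[0,\infty)$. Then $\Psi(\theta)=\EE f(\sqrt{1+\theta^2}\,\eta)$ has a continuous, strictly negative derivative on $\Theta$. The tail bound follows from the bounded differences inequality, the bias being $O(1/n)$.

For the lower bound, write $t=\frac1{100}\sqrt{L/n}$ and $b=\theta^*=1-t$, and let $p_\gamma$ be the exact likelihood. Put
\[
\chi=\sum_{k=1}^n\eta_k^2,\qquad\Lambda(y)=\sum_{k=1}^n(-b)^{k-1}y_k.
\]
Under $\PP_*$,
\[
\Lambda(Y)=(1-b^2)\sum_{k<n}(-b)^{k-1}\eta_k+(-b)^{n-1}\eta_n,
\]
which has variance at most $1-b^2+b^{2n-2}\le0.02+o(1)$. Also $nt^2=L/10^4\to\infty$. By Chebyshev's inequality, the event
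\[
E=\big\{\|Y\|\le n,\ \ \chi\ge n(1-t),\ \ |\Lambda(Y)|\le\tfrac12\big\}
\]
has probability at least $0.9$ for large $n$. Recall that $p^\epsilon_\gamma(\hat Y)$ is the average of $p_\gamma$ over the cube $\{\|y-\hat Y\|<\epsilon\}$, all of whose points are within $2\epsilon\le2n^{-K}$ of $Y$.

\emph{Step 1: parameters with $\theta\le1$.} The residuals are $e_1=y_1-x_0$ and $e_k=y_k-\theta e_{k-1}$. For $\theta\le1$ and $\|y\|\le2n$, they and their derivatives in $(\gamma,y)$ are polynomially bounded in $n$. So $\log p_\gamma(y)$ is $n^{C_2}$-Lipschitz in $(\gamma,y)$ on this set, for an absolute constant $C_2$. Since $\EE_*[p_\gamma(Y)/p_*(Y)]=1$, we can apply Markov's inequality and a union bound on a grid of mesh $n^{-C_2}$. For $K\ge C_2$ this gives an absolute constant $C_3$ such that, on $E$ and outside an event of probability $1/n$,
\begin{equation}\label{eq:inv}
\sup_{\theta\le1,\,|x_0|\le1}p^\epsilon_\gamma(\hat Y)\le n^{C_3}p_*(Y).
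\end{equation}

\emph{Step 2: the stationary likelihood at $\theta=1/b$.} Fix data in $E$. Let $\zeta_0,\dots,\zeta_n$ be new standard normal variables, with law $\tilde\PP$, and let $U_k=\zeta_k+\zeta_{k-1}/b$. Thus $U$ follows the model with $\theta=1/b$ and the random initial state $\tilde X=\zeta_0/b$. Let $\tilde p$ be the density of $U$.

Let $A$ be the lower bidiagonal matrix with ones on the diagonal and $b$ below it. Then $p_*$ is the $\mathcal N(0,AA^\top)$ density and $\det A=1$. The covariance of $U$ is $b^{-2}\Sigma$, where $\Sigma$ is $AA^\top$ with $b^2$ added to its first diagonal entry. We have $\det\Sigma=\sum_{j=0}^nb^{2j}\le n+1$ and $\Sigma^{-1}\le(AA^\top)^{-1}\le n^2I$. In particular $Y^\top\Sigma^{-1}Y\le\chi$. Using $\log b\ge-t-t^2$,
\begin{equation}\label{eq:stat}
\frac{\tilde p(Y)}{p_*(Y)}\ge\frac{\exp\{n\log b+(1-b^2)\chi/2\}}{\sqrt{n+1}}\ge\frac{e^{-3nt^2}}{\sqrt{n+1}}.
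\end{equation}
For large $K$, the bound on $\Sigma^{-1}$ also gives $\tilde p(y)\ge\tilde p(Y)/2$ whenever $\|y-Y\|\le2\epsilon$.

\emph{Step 3: tuning the initial state.} Solving the recursion backwards gives
\[
\tilde X=\Lambda(U)-(-b)^{n-1}\zeta_n.
\]
Given $U=y$ with $\|y\|\le2n$, the variable $\zeta_n$ is Gaussian with variance at most one. Its conditional mean is at most $(b^2y^\top\Sigma^{-1}y)^{1/2}\le n^3$ in absolute value. So $|\zeta_n|\le2n^3$ with conditional probability at least $\frac12$.

Let $J$ be the interval with centre $\Lambda(Y)$ and radius $2n\epsilon+2n^3b^{n-1}$. Since $nt\ge L/100$, its length satisfies $|J|\le Cn^3e^{-L/100}$, and $J\subset[-1,1]$ for large $K$. The density of $\tilde X$ is at most one, so
\[
\tfrac14(2\epsilon)^n\tilde p(Y)\le\tilde\PP\big(\|U-\hat Y\|<\epsilon,\ \tilde X\in J\big)\le(2\epsilon)^n|J|\sup_{x\in J}p^\epsilon_{1/b,x}(\hat Y).
\]
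If $\epsilon=0$, we use instead $\tilde p(Y)/2\le\tilde p(Y)\,\tilde\PP(\tilde X\in J\mid U=Y)\le|J|\sup_{x\in J}p_{1/b,x}(Y)$. In both cases \eqref{eq:stat} and $3nt^2=3L/10^4$ give, for large $n$,
\[
\sup_{|x|\le1}p^\epsilon_{1/b,x}(\hat Y)\ge n^{-4}e^{L/200}p_*(Y).
\]
As $L\ge K\log n$, for large $K$ this exceeds twice the bound in \eqref{eq:inv}. Hence $\hat\theta_n>1$ with probability at least $0.9-1/n\ge3/4$.
\end{proof}

The two volatility models have the form $Y_{k+1}=e^{l_k/2}\eta_{k+1}$, with $l_k=\log X_k$ for GARCH and $l_k=X_k$ for EGARCH. We use two consequences of this.
\begin{itemize}
\item[(F1)] For $f\in C_c^\infty$, the functions $y_i\partial_if(y)$ are bounded. So $f(Y_{k+1:k+m})$ is Lipschitz in $l_{k:k+m-1}$, uniformly in the innovations. In particular, (A1) holds if $l_k-\bar l_k\to0$ a.s., where the bar denotes a stationary ergodic solution driven by the same innovations.
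\item[(F2)] The marginal of $Q^*$ has no atom at zero. Along a sequence as in (A2), the time-averaged laws of $\log Y_{k+1}^2$ are therefore tight. So are those of $l_k=\log Y_{k+1}^2-\log\eta_{k+1}^2$, and Lemma \ref{lem:feller} applies.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:garch}]
We have $X_k=\beta_0+(\beta_1+\beta_2\eta_k^2)X_{k-1}$. By assumption, $\EE(\beta_1^*+\beta_2^*\eta^2)^s<1$ for all small $s\in(0,1)$. Iterating the recursion gives a stationary ergodic solution $\bar X$ at $\theta^*$, with $X_k-\bar X_k\to0$ a.s.\ and $\sup_k\EE_*X_k^s<\infty$. As the states are bounded below, (F1) gives (A1). The moment condition in (A3) also follows.

For fixed innovations, $X_k$ is a polynomial in $\gamma$ of degree at most $k+1$, with non-negative coefficients. Hence $\log X_k$ is $Cn$-Lipschitz on $\Gamma$ for $k\le n$. It follows that $\|U_\gamma-U_{\gamma'}\|\le\|U_\gamma\|(e^{Cn|\gamma-\gamma'|}-1)$. So (A3) holds with $a=3$ and $G$ the whole space.

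For (A2), by (F2) it is enough to consider a two-sided stationary solution with parameter $\theta$ and observation law $Q^*$. Then $\beta_1<1$, since otherwise $X_{k+1}\ge X_k+\beta_0$. So $X_k=\sum_{j\ge0}\beta_1^j(\beta_0+\beta_2Y_{k-j}^2)$ is a function of the past observations. It is determined by the conditional law of $Y_{k+1}$ given that past, and hence equals $\bar X_k$. Subtracting the two recursions gives
\[
(\beta_0-\beta_0^*)+(\beta_1-\beta_1^*)\bar X_0+(\beta_2-\beta_2^*)\bar X_0\eta_1^2=0\quad\text{a.s.}
\]
The variables $\bar X_0>0$ and $\eta_1^2$ are independent and non-constant, so $\theta=\theta^*$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:egarch}]
We have $X_k=\beta_0+\beta_1X_{k-1}+\beta_2\eta_k+\beta_3|\eta_k|$, with $|\beta_1|\le\bar\beta<1$ on $\Theta$. Each $\theta$ has a unique stationary solution $\bar X$, and $X_k-\bar X_k=\beta_1^k(x_0-\bar X_0)$. So (A1) holds by (F1). The exponential moment of $\eta$ gives $\sup_k\EE_*|Y_k|^s<\infty$ for small $s$.

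Let $G=\{\|\eta_{1:n}\|\le R^2\}$. Then $\nu(G^c)\le Cne^{-cR^2}\le e^{-R}$ for large $n$. On $G$, each $X_k$ is $CR^2$-Lipschitz in $\gamma$. As in the previous proof, (A3) holds, now with $a=4$.

\emph{Identifiability.} Put $W_k=\log Y_k^2$ and $\sigma_k=\sgn Y_k$. Under the stationary law, the symmetry of $\eta$ gives
\begin{gather*}
\EE[\sigma_1W_2]=\beta_2\EE|\eta|,\qquad
\EE[\sigma_1W_3]=\beta_1\beta_2\EE|\eta|,\\
\operatorname{Cov}(W_1,W_2)=\beta_1(\operatorname{Var}W_1-\operatorname{Var}\log\eta^2)+\beta_3\operatorname{Cov}(|\eta|,\log\eta^2),\\
\EE W_1=\frac{\beta_0+\beta_3\EE|\eta|}{1-\beta_1}+\EE\log\eta^2.
\end{gather*}
Here $\operatorname{Cov}(|\eta|,\log\eta^2)>0$. Let $F=(W_1,W_1^2,W_1W_2,\sigma_1W_2,\sigma_1W_3)$, and let $M(\theta)$ be its stationary mean, which is smooth on $\{|\beta_1|<1\}$. When $\beta_2\ne0$, the identities give $\beta_2,\beta_1,\beta_3,\beta_0$ in turn as smooth functions of $M(\theta)$. With (F2) this proves (A2). It also shows that the derivative $M'(\theta^*)$ is injective.

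\emph{Assumption (A4).} Let $\phi\in C_c^\infty(\RR)$ equal one near zero, and put $f_T=F\prod_{i\le3}\phi(W_i/T)$ for $T\ge1$. As a function of $Y_{1:3}$, it belongs to $C_c^\infty(\RR^3)$. Its gradient in $W_{1:3}$ is bounded by $C(1+|W_{1:3}|)$ uniformly in $T$, and converges pointwise to that of $F$. Locally uniformly in $\theta$, the stationary $W_i$ and their $\theta$-derivatives are dominated by square integrable variables. By dominated convergence, the stationary mean $\Psi_T$ of $f_T$ is $C^1$, and $\Psi_T'(\theta^*)\to M'(\theta^*)$. Fix $T$ such that $\Psi'_T(\theta^*)$ is injective. The first inequality in (A4) then holds near $\theta^*$, with $f=f_T$ and $\Psi=\Psi_T$.

By (F1), $|\EE_\gamma S_nf(Y)-\Psi(\theta)|\le C/n$. Replacing $\eta_i$ by $\eta_i'$ changes $X_{i+j}$ by at most $C\bar\beta^j(|\eta_i|+|\eta_i'|)$. By (F1) and the boundedness of $f$, it changes $\sum_kf(Y_{k+1:k+3})$ by at most $C(1+|\eta_i|+|\eta_i'|)$. The Doob martingale differences of each component of this sum are therefore bounded by $C(1+|\eta_i|)$. Their conditional moment generating functions are at most $e^{C\lambda^2}$ for $|\lambda|\le c$. Chernoff's bound gives the second inequality in (A4) for $r\le2\sup|f|$, and for larger $r$ the probability is zero.
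\end{proof}

\end{document}
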